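\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ai}{\mathrm{ai}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\epsilon}
\newcommand{\ph}{\varphi}

\title{Optimal sample complexity of Riemannian distances\\ between Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many sample paths and sample points are needed to estimate the Log-Hilbert-Schmidt and affine-invariant Riemannian distances between two centered Gaussian processes. Let $\kappa^2$ bound the variances, let $\gamma\le\kappa^2$ be the regularization parameter, and put $r=\kappa^2/\gamma$. Each process is observed through $N$ independent paths at $m$ common random points. For both distances, a small root mean square error $\ep$ is attainable if and only if, up to absolute constants,
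\[
N\ge r/\ep^2\qquad\text{and}\qquad m\ge r/\ep^2+r\log r .
\]
The earlier bound for the Log-Hilbert-Schmidt distance required $N$ of order $r^2/\ep^2$ and $m$ of order $r^6/\ep^4$. We also find the worst-case rate of the usual plug-in estimator, which exceeds the optimal rate by a factor $\sqrt r$.
\end{abstract}

\section{Introduction}

This paper concerns the amount of data needed to estimate the affine-invariant Riemannian distance \cite{Larotonda} and the Log-Hilbert-Schmidt distance \cite{MSM} between centered Gaussian processes. Both are defined after adding $\gamma I$ to the covariance operators. The data are $N$ paths of each process, observed at $m$ common random points. We find the optimal joint dependence of the error on $m$, $N$ and $\gamma$.

Distances between covariance operators are a standard tool for comparing samples of curves, see e.g.\ \cite{Pigoli}. The closest earlier work is that of Minh \cite{Minh}, who proved dimension-independent bounds for the plug-in estimators of the two distances. These bounds decay like $m^{-1/4}$ and contain high powers of $1/\gamma$. To our knowledge they are the best available in this observation model. Related bounds for entropic Wasserstein distances and for regularized Kullback-Leibler and R\'enyi divergences appear in \cite{MinhW,MinhKL}. For fully observed samples, bias corrections are known for distances between covariance matrices \cite{Couillet} and for smooth functionals of covariance operators \cite{Kol1,Kol2}. Unbiased estimators of spectral moments were given in \cite{KV} and, when both the rows and the columns of the data matrix are sampled, in \cite{Chun}. Under such two-way sampling, \cite{Xiong} gives dimension-free bounds for a kernel distance that can be estimated without bias.

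\medskip\noindent
{\bf Contributions of this work}. Let $\kappa^2$ bound the variances of the processes, and let $r=\kappa^2/\gamma$ and $n=\min(m,N)$. The following hold for both distances.
\begin{enumerate}
\item For $n\ge r^2$, the worst-case error of the plug-in estimator of \cite{Minh} has order $r/\sqrt n$ (Theorem \ref{thm:plugin}).
\item We construct an estimator with error of order $\sqrt{r/n}$ whenever $N\gtrsim r$ and $m\gtrsim r\log(2r)$ (Theorem \ref{thm:main}).
\item No estimator has a better rate, and the logarithm in the condition on $m$ is necessary (Theorem \ref{thm:lower}). This determines, up to absolute constants, all pairs $(m,N)$ that permit a given small error (Corollary \ref{cor:complexity}).
\end{enumerate}
Our estimator is built from the cycle statistics of \cite{KV,Chun}. We follow the known strategy of estimating an approximation of the functional without bias and proving lower bounds by moment matching \cite{LNS,WuYang}. The new part is the variance analysis. It captures the vanishing of the gradient when the two processes coincide, and it uses a cancellation among Gaussian cycles that has no counterpart for the sample points.

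\section{Distances between Gaussian processes}

We work under the assumptions used in \cite{Minh} for estimation from finite samples.
\begin{enumerate}
\item {\bf A1} $\nu$ is a Borel probability measure of full support on a $\sigma$-compact metric space $T$.
\item {\bf A2} $K^1,K^2$ are continuous positive semi-definite kernels on $T$ with $K^i(x,x)\le\kappa^2$ for all $x$.
\item {\bf A3} The points $\Xb=(x_j)_{j=1}^m$ have law $\nu$. For $i=1,2$, the paths $(\xi^i_a)_{a=1}^N$ are centered Gaussian processes with covariance $K^i$. All points and paths are independent. We observe $\Xb$ and the values $\xi^i_a(x_j)$.
\end{enumerate}
Enlarging $\kappa$ if necessary, we assume $r=\kappa^2/\gamma\ge1$. Dividing the processes by $\sqrt\gamma$ and replacing $\gamma$ by $1$ leaves both distances unchanged. {\it From now on $\gamma=1$ and $K^i(x,x)\le r$.} The letter $c$ denotes a positive absolute constant whose value may change from line to line.

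For positive Hilbert-Schmidt operators $A,B$, the two distances are
\begin{align*}
d_{\log}(A,B)&=\|\log(I+A)-\log(I+B)\|_{\HS},\\
d_{\ai}(A,B)&=\|\log[(I+A)^{-1/2}(I+B)(I+A)^{-1/2}]\|_{\HS}.
\end{align*}
Both are metrics, and $d$ stands for either of them. Let $C_i$ be the integral operator with kernel $K^i$ on $L^2(\nu)$, so that $\tr C_i\le r$. The quantity to be estimated is
\[
D=d(C_1,C_2).
\]

\subsection{Background: Earlier bounds}

Let $K^i[\Xb]=(K^i(x_j,x_l))_{j,l}$ and $\hat K^i[\Xb]=(\frac1N\sum_a\xi^i_a(x_j)\xi^i_a(x_l))_{j,l}$. The plug-in estimators are
\[
D_{\Xb}=d\big(\tfrac1mK^1[\Xb],\tfrac1mK^2[\Xb]\big),\qquad
\tilde D=d\big(\tfrac1m\hat K^1[\Xb],\tfrac1m\hat K^2[\Xb]\big).
\]
For $0<\delta<1$ write $\lambda=\log(2/\delta)$. For $d=d_{\log}$ and $\lambda\le m$, the main estimate of \cite[Section 4.3]{Minh} states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
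|\tilde D-D|\le c\Big(\frac{r}{\delta\sqrt N}+r^{3/2}\Big(\frac{\lambda}{m}\Big)^{1/4}\Big).
\end{equation}
For $d=d_{\ai}$, the bound on squared distances in \cite[Section 4.2]{Minh} gives $|D_{\Xb}-D|\le cr^4(\lambda/m)^{1/4}$.

\section{Riemannian distances as trace functionals}

We begin with an elementary comparison.

\begin{lemma}\label{lem:speed}
For a continuously differentiable curve $A_t$ of positive Hilbert-Schmidt operators,
\[
d(A_0,A_1)\le\int_0^1\|(I+A_t)^{-1/2}\dot A_t(I+A_t)^{-1/2}\|_{\HS}\,dt .
\]
In particular $d(A,B)\le\|A-B\|_{\HS}$. Moreover $D\le2\sqrt r$.
\end{lemma}

Put $\ell(t)=\log(1+t)$ and $C_{(s)}=(1-s)C_1+sC_2$. For smooth functions $f,\tilde f$ vanishing at $0$, define
\begin{align*}
F^{\log}_{f,\tilde f}&=\tr\big[(f(C_1)-f(C_2))(\tilde f(C_1)-\tilde f(C_2))\big],\\
F^{\ai}_f&=2\int_0^1\Big(\frac{\tr f(C_{(s)})-\tr f(C_1)}{s}+\frac{\tr f(C_{(s)})-\tr f(C_2)}{1-s}\Big)ds .
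\end{align*}

\begin{lemma}[\textbf{Trace representation of the distances}]\label{lem:rep}
We have $d_{\log}(C_1,C_2)^2=F^{\log}_{\ell,\ell}$ and $d_{\ai}(C_1,C_2)^2=F^{\ai}_\ell$.
\end{lemma}

\subsection{Approximation by entire functions}

The Taylor series of $\ell$ diverges beyond $t=1$, so we replace $\ell$ by an entire function. The Mittag-Leffler function $\mathcal E(z)=\sum_{q\ge0}z^q/\Gamma(1+3q/2)$ satisfies $|\mathcal E(z)|\le c\exp(|z|^{2/3})$ on $\mathbb C$ and is bounded on the sector $|\arg(-z)|\le\pi/8$ \cite[Theorems 1.5 and 1.6]{Podlubny}. It tends to infinity along the positive axis. We can therefore fix an absolute constant $\beta\ge2$ such that $g(\zeta)=\mathcal E(-\beta\zeta)/\mathcal E(\beta)$ satisfies
\begin{equation}\label{eq:g}
|g(\zeta)|\le e^{-1}\qquad\text{if }|\zeta|\le1/\beta\ \text{ or }\ |\arg\zeta|\le\pi/8 .
\end{equation}
Since $g(-1)=1$, each integer $p\ge1$ gives an entire function with real coefficients,
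\[
\ell_p(t)=\int_0^t\frac{1-g(\zeta)^p}{1+\zeta}\,d\zeta=\sum_{q\ge1}a_qt^q .
\]

Call $\theta\in\mathbb C$ {\it admissible} if $|1-\theta^2t|\ge1/3$ for all $t\in[0,4r]$. For such $\theta$, let $l_\theta(t)=\log(1-\theta^2t)$ be the continuous branch on $[0,4r]$ that vanishes at $0$. Thus $\ell=l_{\ii}$, where $\ii=\sqrt{-1}$. A complex measure $\mu$ on the admissible set {\it represents} $f$ if $f=\int l_\theta\,d\mu(\theta)$ on $[0,4r]$.

\begin{lemma}[\textbf{Entire approximation of the logarithm}]\label{lem:entire}
\leavevmode
\begin{enumerate}
\item[(i)] $|a_q|\le A^q/(q!)^{3/2}$, where $A$ depends only on $p$.
\item[(ii)] The function $f=\ell-\ell_p$ satisfies $|f'|+|f''|\le ce^{-p}$ on $[0,\infty)$. It is represented by a measure of total variation at most $cre^{-p}$ supported in $\{|\theta|^2\le\beta\}$.
\item[(iii)] For each $k>p$, the function $\ell_p$ is represented by a measure of total variation at most $c^kr$ supported in $\{|\theta|^2\le(p/k)^{3/2}\}$.
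\end{enumerate}
\end{lemma}

We write $F=D^2$, and $F_p$ for $F^{\log}_{\ell_p,\ell_p}$ or $F^{\ai}_{\ell_p}$ according to the distance. Expanding $\ell_p$ gives
\begin{equation}\label{eq:words}
F_p=\sum_{q\ge2}\ \sum_{\mathbf i\in\{1,2\}^q}b_{\mathbf i}\tr(C_{i_1}\cdots C_{i_q}).
\end{equation}
For $d_{\log}$, the coefficients are read off from $\sum_{q,q'}a_qa_{q'}\tr[(C_1^q-C_2^q)(C_1^{q'}-C_2^{q'})]$. For $d_{\ai}$, suppose that $\mathbf i$ has $j$ entries equal to $2$. Then $b_{\mathbf i}=2a_q(j-1)!(q-j-1)!/(q-1)!$ if $0<j<q$, and $b_{\mathbf i}=-2a_q\sum_{l=1}^{q-1}1/l$ otherwise.

\section{Estimation of distances between Gaussian processes}

All results in this section assume A1-A3 and hold for both distances. Recall that $n=\min(m,N)$.

\subsection{Estimation of distances from covariance matrices}

\begin{theorem}[\textbf{Rate of the plug-in estimators}]\label{thm:plugin}
(i) Let $\lambda=\log(2/\delta)$ and $m\ge r^2\lambda$. With probability at least $1-\delta$,
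\[
|D_{\Xb}-D|\le cr\sqrt{\frac\lambda m},\qquad
|\tilde D-D|\le cr\Big(\sqrt{\frac\lambda m}+\sqrt{\frac\lambda N}+\frac\lambda N\Big).
\]
(ii) Let $\nu$ be the uniform measure on $[0,1]$ and let $n\ge r$. There are kernels for which $|\tilde D-D|\ge r/(c\sqrt n)$ with probability at least $1/2$.
\end{theorem}

When $m<r^2\lambda$, the bound \eqref{eq:old} has order at least $r$, whereas $D\le2\sqrt r$. Part (i) thus covers every case in which \eqref{eq:old} is informative.

\subsection{Optimal estimation of distances from finite samples}

Let $p=\lceil4\log n\rceil$. Independently of the data, draw independent Poisson variables $m',N_1',N_2'$ with means $m/2,N/2,N/2$. If $m'>m$ or $\max_iN_i'>N$, put $\hat D=0$. Otherwise put
\begin{equation}\label{eq:estimator}
\hat F=\sum_{q\ge2}\Big(\frac4{mN}\Big)^q\sum_{\mathbf i\in\{1,2\}^q}b_{\mathbf i}\sum_{\mathbf j,\mathbf a}\ \prod_{l=1}^q\xi^{i_l}_{a_l}(x_{j_l})\,\xi^{i_l}_{a_l}(x_{j_{l+1}}),
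\qquad \hat D=\sqrt{\max(\hat F,0)} .
\end{equation}
Here $j_{q+1}=j_1$. The inner sum runs over distinct indices $j_1,\dots,j_q\le m'$ and over indices $a_l\le N'_{i_l}$ for which the pairs $(i_l,a_l)$ are distinct. Only finitely many terms occur. The estimator requires no knowledge of $\kappa$ or $\nu$.

\begin{theorem}[\textbf{Estimation of Riemannian distances from finite samples}]\label{thm:main}
There is an absolute constant $c_1$ such that, if $m\ge c_1r\log(2r)$ and $N\ge c_1r$, then
\[
\E|\hat D-D|^2\le c\,r\Big(\frac1m+\frac1N\Big).
\]
\end{theorem}

\begin{remark}
Split the points and the paths into $\lceil8\lambda\rceil$ disjoint groups and take the median of the resulting estimates. By the inequalities of Chebyshev and Hoeffding, the error is then at most $c\sqrt{r\lambda/n}$ with probability at least $1-\delta$, provided $m\ge c\lambda r\log(2r)$ and $N\ge c\lambda r$.
\end{remark}

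\subsection{Lower bounds and sample complexity}

Let $\nu$ be the uniform measure on $[0,1]$ and define
\[
\mathcal R(m,N,r)=\inf_{\bar D}\ \sup_{K^1,K^2}\ \E|\bar D-D|^2 .
\]
The infimum is over all possibly randomized estimators. The supremum is over all continuous positive semi-definite kernels with $K^i(x,x)\le r$.

\begin{theorem}[\textbf{Minimax lower bounds}]\label{thm:lower}
(i) For all $m,N,r\ge1$, we have $\mathcal R(m,N,r)\ge c^{-1}\min(1,r/n)$.

(ii) For each $\eta\in(0,1)$ there are $c_\eta,r_\eta>0$ such that, if $r\ge r_\eta$ and $m\le c_\eta r\log r$, then $\mathcal R(m,N,r)\ge r^{1-\eta}$ for every $N$.
\end{theorem}

The estimator $0$ has risk at most $4r$. Hence, for $N\ge m$, the minimax risk falls from nearly its largest possible order to $O(1/\log r)$ as $m$ passes through the order $r\log r$. Combining Theorems \ref{thm:main} and \ref{thm:lower}, with $\eta=1/2$, gives the following.

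\begin{corollary}[\textbf{Optimal sample complexity}]\label{cor:complexity}
There are absolute constants $\ep_0,c>0$ with the following property for all $r\ge1$ and $0<\ep\le\ep_0$. The inequality $\mathcal R(m,N,r)\le\ep^2$ holds if
\[
N\ge c\,\frac r{\ep^2}\qquad\text{and}\qquad m\ge c\Big(\frac r{\ep^2}+r\log r\Big).
\]
Conversely, it implies both conditions with $c$ replaced by $1/c$.
\end{corollary}

These results concern sample size only. We have not optimized the constants, and we do not claim that \eqref{eq:estimator} can be evaluated in polynomial time.

\section{Proofs of main results}

\subsection{Proofs for the trace functionals}

For compact self-adjoint $A,B$ and a function $f$ that is Lipschitz on their spectra,
\begin{equation}\label{eq:lip}
\|f(A)-f(B)\|_{\HS}\le\operatorname{Lip}(f)\,\|A-B\|_{\HS}.
\end{equation}
This standard inequality follows by taking matrix entries between eigenbases of $A$ and of $B$.

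\begin{proof}[\textbf{Proof of Lemma \ref{lem:speed}}]
For $d_{\ai}$, the integral is the length of the curve in the Riemannian metric whose distance is $d_{\ai}$ \cite{Larotonda}. For $d_{\log}$, work in an eigenbasis of $I+A_t$, with eigenvalues $y_j$. The entries of the derivative of $\log(I+A_t)$ are those of $\dot A_t$ multiplied by $(\log y_j-\log y_l)/(y_j-y_l)$, which is at most $(y_jy_l)^{-1/2}$. A straight segment gives the second claim. The third follows from $d(C_i,0)^2=\tr[\ell(C_i)^2]\le\tr C_i$.
\end{proof}

Put $R_s=(I+C_{(s)})^{-1}$ and $Y=R_0^{1/2}(I+C_2)R_0^{1/2}$, so that $d_{\ai}(C_1,C_2)=\|\log Y\|_{\HS}$. Then
\begin{equation}\label{eq:tau}
R_0-R_s=R_0^{1/2}\tau_s(Y)R_0^{1/2},\qquad \tau_s(y)=\frac{s(y-1)}{1-s+sy}.
\end{equation}
Since $|\tau_s(y)|$ increases with $s$ and $|\tau_{1/2}(y)|=|y-1|/(y+1)$, we have
\begin{equation}\label{eq:tau2}
|\tau_s(y)|\le\min\big\{2s|y-1|,\ 1,\ \tfrac12|\log y|\big\}\quad(s\le\tfrac12).
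\end{equation}
Direct integration gives $\int_0^1|\tau_s(y)|\,ds/s=|\log y|$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:rep}}]
The first identity is the definition of $d_{\log}$. For the second, note that
\[
2\int_0^1\frac{\log(1-s+se^u)-su}{s(1-s)}\,ds=u^2\qquad(u\in\mathbb R).
\]
Indeed, both sides and their first derivatives vanish at $u=0$, and the second derivative of the left side is $2\int_0^1e^u(1-s+se^u)^{-2}ds=2$. The integrand is nonnegative, so we may sum over the eigenvalues $e^u$ of $Y$. It remains to use $\det((1-s)I+sY)=\det(I+C_{(s)})/\det(I+C_1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:entire}}]
The growth bound on $\mathcal E$ and the maximum principle give
\begin{equation}\label{eq:growth}
|\ell_p'(\zeta)|\le\exp\big(cp(1+|\zeta|^{2/3})\big).
\end{equation}
Cauchy's estimate on the circle $|\zeta|=q^{3/2}$ proves (i).

For $y>0$ let $O_y=\{|\zeta|<y\}\cup\{|\zeta|<16r,\ |\arg\zeta|<\pi/8\}$. This domain contains $[0,4r]$, and its boundary has length at most $c(y+r)$. A boundary point $\zeta$ satisfies $|\zeta|\ge y$, and also $|\arg\zeta|\ge\pi/8$ or $|\zeta|\ge16r$. Since $\sin(\pi/8)>1/3$, the number $\theta=\zeta^{-1/2}$ is admissible, with $|\theta|^2\le1/y$. If $f$ is holomorphic near $\overline{O_y}$ and $f(0)=0$, integrating Cauchy's formula for $f'$ gives
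\[
f(t)=-\frac1{2\pi\ii}\oint_{\partial O_y}f'(\zeta)\log(1-t/\zeta)\,d\zeta\qquad(0\le t\le4r).
\]
For (ii) take $y=1/\beta$. On the region in \eqref{eq:g} we have $|f'(\zeta)|=|g(\zeta)|^p/|1+\zeta|\le2e^{-p}$. This bounds the total variation, and Cauchy's estimate bounds $f''$. For (iii) take $y=(k/p)^{3/2}$. Then $|\ell_p'|\le c^k$ on the disc by \eqref{eq:growth}, and $|\ell_p'|\le2$ on the sector by \eqref{eq:g}.
\end{proof}

\subsection{Proofs for the optimal estimator}\label{sec:optimal}

We now prove Theorem \ref{thm:main}. We express the variance of $\hat F$ through the derivatives of $F_p$, write these derivatives as sums of cycles, and bound the cycles.

\medskip\noindent
{\bf Notation}. The law of the data depends only on $\nu,K^1,K^2$. We may thus take $\xi^i(\omega,x)=\sum_l\omega_l\psi^i_l(x)$, where $(\psi^i_l)$ is an orthonormal basis of the reproducing kernel Hilbert space of $K^i$, and $\omega\in(\Omega_i,P_i)$ is a sequence of independent standard normal variables. Let $\G_i\subset L^2(P_i)$ be the closed span of the coordinates. Define
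\[
\Omega=\Omega_1\sqcup\Omega_2,\qquad \U=T\sqcup\Omega,\qquad M=\nu+P_1+P_2 .
\]
Let $\Pi$ be the projection of the complex space $L^2(M)$ onto $L^2(\nu)$. Let $B_i:L^2(P_i)\to L^2(\nu)$ have kernel $\xi^i(\omega,x)$. Then $B_iB_i^*=C_i$, and $B_i$ vanishes on $\G_i^\perp$.

We identify a real function $\ph$ on $\U$, $\|\ph\|_\infty<1$, with its multiplication operator. Put
\[
C_i(\ph)=B_i(1+\ph)B_i^*(1+\ph),\qquad
\tilde C_i(\ph)=(1+\ph)^{1/2}B_i(1+\ph)B_i^*(1+\ph)^{1/2}.
\]
These two pairs are simultaneously similar, and $\tilde C_i(\ph)$ is positive with trace at most $4r$. For any of our functionals $\Psi$, let $\Psi(\ph)$ be its value at either pair. Let $\partial^k\Psi$ be the symmetric kernel for which the Taylor term of degree $k$ of $\Psi(\ph)$ equals $\frac1{k!}\int\partial^k\Psi\cdot\ph^{\otimes k}dM^k$.

Let $w=2/m$ on $T$ and $w=2/N$ on $\Omega$. For a function $h$ on $\U^k$ put
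\[
V(h)=\frac1{k!}\int|h|^2\,w^{\otimes k}\,dM^k=V^0(h)+V^1(h),
\]
where $V^0$ is the contribution of $T^k$ and $V^1$ is that of its complement. The square roots of these three quantities satisfy Minkowski's inequality.

Until the end of the proof of Theorem \ref{thm:main}, we define $\hat F$ using infinite sequences of points and paths, so that the Poisson counts are unrestricted.

\begin{lemma}\label{lem:variance}
We have $\E\hat F=F_p$ and $\operatorname{Var}\hat F=\sum_{k\ge1}V(\partial^kF_p)$.
\end{lemma}
\begin{proof}
The selected points and paths form a Poisson process on $\U$ with intensity $M/w$. For symmetric $h\in L^2(M^q)$, let $U(h)$ be the sum of $hw^{\otimes q}$ over ordered $q$-tuples of distinct points of this process, and let $\Psi_h(\ph)=\int h\,(1+\ph)^{\otimes q}dM^q$. By \cite[Lemma 3.5]{RS},
\[
U(h)=\Psi_h(0)+\sum_{k=1}^q\frac1{k!}\,I_k\big(w^{\otimes k}\partial^k\Psi_h\big),\qquad
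\partial^k\Psi_h=\frac{q!}{(q-k)!}\int h\,dM^{q-k}.
\]
Here the multiple Wiener-It\^o integrals $I_k$ are centered and mutually orthogonal, and the $k$th summand has variance $V(\partial^k\Psi_h)$. (If $\nu$ has atoms, first attach independent uniform marks to the points.) In particular $\E U(h)^2\le c^qq!\,\|h\|_2^2$.

The $q$th terms of \eqref{eq:words} and \eqref{eq:estimator} are $\Psi_{h_q}$ and $U(h_q)$ for a symmetric kernel $h_q$ in $2q$ variables. Since $\E[\xi^i(x)^2\xi^i(y)^2]\le3r^2$, Lemma \ref{lem:entire}(i) gives $\|h_q\|_2\le A^q/(q!)^{3/2}$, with $A$ now depending on $p$ and $r$. Hence $\sum_qU(h_q)$ converges in $L^2$, and $\sum_q\Psi_{h_q}(\ph)$ may be differentiated term by term. Summing the expansions proves the lemma.
\end{proof}

\noindent
{\bf Cycles}. An {\it edge} is a Hilbert-Schmidt operator $E$ on the complexification of $L^2(\nu)\oplus\G_1\oplus\G_2$, extended by zero to $L^2(M)$. Its kernel $E(u,v)$ is centered Gaussian in each argument that lies in $\Omega_i$. Put
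\[
|E|_*=\max\Big\{\|E\|_{\HS},\ \operatorname*{ess\,sup}_{x\in T}\|E(x,\cdot)\|_2,\ \operatorname*{ess\,sup}_{x\in T}\|E(\cdot,x)\|_2\Big\},\qquad
|E|_\infty=\operatorname*{ess\,sup}_{T\times T}|E(x,y)|.
\]
For a bounded operator $A$,
\begin{equation}\label{eq:product}
|EAE'|_\infty\le|E|_*\|A\|\,|E'|_*,\qquad
|EAE'|_*\le\|A\|\max\big\{|E|_*\|E'\|,\ \|E\|\,|E'|_*\big\}.
\end{equation}
For $k\ge2$, the {\it cycle} with edges $E_1,\dots,E_k$ is $h(u_1,\dots,u_k)=\prod_jE_j(u_j,u_{j+1})$, where $u_{k+1}=u_1$. Let $Sh$ be the sum of $h$ over all $k!$ permutations of its arguments. A Taylor term $\tr[E_1\ph\cdots E_k\ph]$ of $\Psi(\ph)$ contributes $Sh$ to $\partial^k\Psi$. For $\rho>0$ define
\[
v_k(\rho)=\min\Big\{\frac{k\rho}n,\ (\rho+k^{56})\Big(\frac km+\frac1N\Big)\Big\}^k .
\]
In the second entry the factor $k$ multiplies only $1/m$. This is why Theorem \ref{thm:main} needs no logarithm in $N$.

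\begin{lemma}\label{lem:cycle}
Let $h$ be a cycle with $k\ge2$ edges.

(i) For any $l\ne l'$,
\[
V^0(Sh)^{1/2}\le(2k/m)^{k/2}\,\|\Pi E_l\Pi\|_{\HS}\,|E_{l'}|_\infty\prod_{j\ne l,l'}|E_j|_* .
\]

(ii) Suppose that $\|E_j\|\le1$ and $|E_j|_*\le\sqrt\rho$ for all $j$, and that $\|E_l\|_{\HS}\le\alpha\sqrt\rho$ for some $l$ and some $\alpha\le1$. Then $V^1(Sh)\le c^k\alpha\,v_k(\rho)$.
\end{lemma}
\begin{proof}
Consider an open path of edges whose inner variables range over $T$, and single out one edge $E_l$. Integrating from the two ends towards $E_l$ gives
\begin{equation}\label{eq:path}
\int\prod_j|E_j(u_j,u_{j+1})|^2\le\|E_l\|_{\HS}^2\prod_{j\ne l}|E_j|_*^2 .
\end{equation}
For (i), compress all edges by $\Pi$, bound $E_{l'}$ by its supremum, and apply \eqref{eq:path} to the remaining path. Then use the triangle inequality for $Sh$ and $k!\le k^k$.

We prove (ii) in three steps. Fix which arguments of $h$ range over $T$ and which over $\Omega$. Let their numbers be $a$ and $b=k-a\ge1$. In Steps 1 and 2, norms and inner products refer to this product set.

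{\it Step 1: a single cycle.} Centered Gaussian vectors $X,X'$ in Hilbert spaces satisfy
\[
\E\big[\|X\|^2\|X'\|^2\big]\le3\,\E\|X\|^2\,\E\|X'\|^2 .
\]
Apply this to each $\Omega$-variable in $\int|h|^2$ in turn, separately on $\Omega_1$ and $\Omega_2$. At the cost of a constant factor, the two edges containing the variable receive independent copies of it. The cycle falls into paths with inner variables in $T$, and \eqref{eq:path} gives
\begin{equation}\label{eq:single}
\|h\|_2^2\le c^k\alpha^2\rho^k .
\end{equation}
The triangle inequality now gives $V^1(Sh)\le c^k\alpha^2(k\rho/n)^k$, which is the first entry of $v_k$. For the second entry, replace $\rho$ by $\rho+k^{56}$. The hypotheses remain true, so we may assume $\rho\ge k^{56}$.

{\it Step 2: two orderings of the Gaussian variables.} Let $h_\sigma$ be obtained from $h$ by a permutation $\sigma$ of the $b$ $\Omega$-variables. A {\it run} is a maximal string of consecutive $T$-variables. Contract each run to one node. Then $h$ and $h_\sigma$ define two cycles on the same nodes, namely the runs and the $\Omega$-variables. Call an edge of the second contracted cycle {\it new} if its end nodes are not adjacent in the first. Let $j(\sigma)$ be the number of new edges. We claim that
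\begin{equation}\label{eq:wick}
|\langle h,h_\sigma\rangle|\le6^b\rho^{\,k-j(\sigma)/28}.
\end{equation}

Each $\Omega$-variable occurs in four Gaussian factors of $h\overline{h_\sigma}$. Choose its component $\Omega_i$ and apply Wick's formula, which has three pairings. This gives $6^b$ terms. A pairing composes the two operators concerned, through the projection onto $\G_i$ and up to transposition and conjugation. In each term, the edges of the two contracted cycles are thus partitioned into closed loops and into paths whose ends are $T$-variables. Every such component has at least two edges. A loop contributes a trace of modulus at most $\rho$. A path contributes a kernel $P(x,x')$ with $|P|\le\rho$ and $\|P\|_{\HS}\le\sqrt\rho$. The bound $|P|\le\rho$ holds by the Cauchy-Schwarz inequality, also when both ends are the same variable.

The edges inside a run are the same in $h$ and $h_\sigma$, and they contribute $\prod|E_j|^2$. Divide this product by one factor $\rho$ per edge. Integrating from the ends of the run shows that the result is the density of a measure all of whose one-dimensional marginals are at most $\nu$.

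Give each of the $2k$ edges of $h\overline{h_\sigma}$ the weight $\sqrt\rho$. The preceding bounds show that every term is at most the total weight $\rho^k$. We now count the savings relative to this weight. A component with $t\ge3$ edges saves a factor $\rho^{t/2-1}\ge\rho^{t/6}$.

Next consider a component with two edges. If it is a loop, or a path with both ends in one run, its edges join the same pair of nodes. Then either they belong to different cycles or there are only two nodes, and in both cases neither edge is new. So a component with two edges that contains a new edge is a path between two different runs. Each run meets at most four path ends. A greedy choice therefore selects at least one seventh of these paths so that no two selected paths share a run. The selected paths can be integrated separately. By the bound on the marginals, each gives at most $\iint|P|\,d\nu\,d\nu\le\sqrt\rho$, and so saves $\sqrt\rho$. The total saving is at least $\rho^{1/28}$ per new edge, which proves \eqref{eq:wick}.

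{\it Step 3: summation.} At most $k3^kk^j$ permutations have $j(\sigma)=j$. To see this, list the nodes of the second cycle in order. There are at most $k$ choices for the first node. Each later node is one of the two old neighbors of its predecessor, or is reached by a new edge, with at most $k$ choices. The geometric mean of \eqref{eq:single} and \eqref{eq:wick}, with $\rho\ge k^{56}$, gives $|\langle h,h_\sigma\rangle|\le c^k\alpha\rho^kk^{-j(\sigma)}$. Hence
\[
\Big\|\sum_\sigma h_\sigma\Big\|_2^2\le b!\sum_\sigma|\langle h,h_\sigma\rangle|\le c^kb!\,\alpha\rho^k .
\]
On $T^a\times\Omega^b$, the function $Sh$ consists of $\binom ka a!$ sums of this kind. Since $Sh$ is symmetric,
\[
V^1(Sh)\le\sum_{a=0}^{k-1}\frac{(2/m)^a(2/N)^b}{a!\,b!}\binom ka^2(a!)^2c^kb!\,\alpha\rho^k
\le c^k\alpha\rho^k\Big(\frac km+\frac1N\Big)^k.\qedhere
\]
\end{proof}

\begin{proposition}[\textbf{Higher derivatives}]\label{prop:higher}
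Let $k\ge2$.

(i) Let $\theta,\theta'$ be admissible, with $r|\theta|^2\le\rho$ and $r|\theta'|^2\le\rho$. If $\Psi=F^{\ai}_{l_\theta}$ or $\Psi=F^{\log}_{l_\theta,l_{\theta'}}$, then
\[
V(\partial^k\Psi)\le c^k(1+\rho)^2v_k(\rho).
\]

(ii) For the squared distance $F$,
\[
V^0(\partial^kF)\le c^kD^2\log(2r)\,(kr/m)^k,\qquad V^1(\partial^kF)\le c^k(1+D)^2v_k(r).
\]
\end{proposition}
\begin{proof}
Put $Z_i=B_i+B_i^*$ and $Z_{(s)}=\sqrt{1-s}\,Z_1+\sqrt s\,Z_2$. These are self-adjoint edges that exchange $L^2(\nu)$ and its orthogonal complement. They satisfy
\[
\|Z_{(s)}\|\le\sqrt r,\qquad |Z_{(s)}|_*\le\sqrt{2r},\qquad \|Z_{(s)}-Z_1\|_{\HS}\le2\sqrt{sr}.
\]
The block of $(Z_{(s)}(1+\ph))^2$ on $L^2(\nu)$ is $C_{(s)}(\ph)=(1-s)C_1(\ph)+sC_2(\ph)$.

Let $W=t\theta Z_{(s)}$ with $0\le t\le1$. Admissibility gives $\|(I\pm W)^{-1}\|\le c$. Define $G_W=(I-W)^{-1}W$. For $\|\ph\|_\infty$ below an absolute constant,
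\begin{equation}\label{eq:neumann}
G_W(\ph):=(I-W(1+\ph))^{-1}W=\sum_{j\ge0}G_W(\ph G_W)^j .
\end{equation}
Since $G_W=W(I-W)^{-1}=(I-W)^{-1}-I$ and $\Pi G_W\Pi=\Pi W(I-W^2)^{-1}W\Pi$, we have
\begin{equation}\label{eq:G}
\|G_W\|\le c,\qquad |G_W|_*\le ct\sqrt\rho,\qquad |G_W|_\infty\le ct^2\rho .
\end{equation}
These bounds and \eqref{eq:Gdiff} below also justify expanding in $\ph$ under the integrals that follow. Part (ii) concerns the case $\theta=\theta'=\ii$, $\rho=r$.

\medskip
{\it (a) The affine-invariant distance.} Let $W=\theta Z_{(s)}$ and $G_s=G_W$. We have
\[
\tr l_\theta(C_{(s)}(\ph))=\tfrac12\tr\log\big(I-(W(1+\ph))^2\big).
\]
The derivative of this expression in a direction $\ph'$ is $-\frac12\tr[(G_W(\ph)+G_{-W}(\ph))\ph']$. The operators $G_W$ and $G_{-W}$ are conjugate under $2\Pi-I$, which commutes with $\ph$. By \eqref{eq:neumann}, the Taylor term of degree $k\ge2$ is therefore $-\frac1k\tr[(G_s\ph)^k]$.

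Consider the first half of the integral defining $F^{\ai}_{l_\theta}$. The second half is symmetric. By telescoping, $\tr[(G_s\ph)^k]-\tr[(G_0\ph)^k]$ is a sum of $k$ cycle terms. Each has one edge $G_s-G_0$, and its other edges are $G_s$ or $G_0$. The resolvent identity gives
\begin{equation}\label{eq:Gdiff}
\|G_s-G_0\|_{\HS}\le c\sqrt{s\rho}.
\end{equation}
Divide the edges by a constant and apply Lemma \ref{lem:cycle}(ii) with $\alpha=\sqrt s$. Since $\int_0^1s^{1/4}ds/s<\infty$, we obtain $V^1(\partial^k\Psi)\le c^kv_k(\rho)$. By Lemma \ref{lem:cycle}(i), the contribution of this half to $V^0(\partial^k\Psi)^{1/2}$ is at most
\[
c^k(k\rho/m)^{k/2}\,\mathcal I,\qquad \mathcal I=\int_0^1\|\Pi(G_s-G_0)\Pi\|_{\HS}\frac{ds}s .
\]
By \eqref{eq:Gdiff}, $\mathcal I\le c\sqrt\rho$. Since $(k\rho/m)^k\le v_k(\rho)$, this proves (i).

For (ii) it remains to show that $\mathcal I\le cD\sqrt{\log(2r)}$ when $\theta=\ii$. In this case $\Pi(G_s-G_0)\Pi=R_s-R_0$, and $\|R_s-R_0\|_{\HS}\le\|\tau_s(Y)\|_{\HS}$ by \eqref{eq:tau}. The eigenvalues $y$ of $Y$ are at most $1+r$, so $|y-1|\le2r|\log y|$. By \eqref{eq:tau2}, the range $s\le1/(2r)$ contributes at most $2D$. By the Cauchy-Schwarz inequality, the range $1/(2r)\le s\le1/2$ contributes at most
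\[
\sqrt{\log r}\,\Big(\sum_y\int_0^{1/2}\tau_s(y)^2\frac{ds}s\Big)^{1/2}
\le\sqrt{\log r}\,\Big(\sum_y\tfrac12\log^2y\Big)^{1/2}\le D\sqrt{\log r}.
\]
Finally, $\|R_s-R_0\|_{\HS}\le D/2$ for $s\le1/2$, and by symmetry $\|R_s-R_1\|_{\HS}\le D/2$ for $s\ge1/2$. Hence $\|R_s-R_0\|_{\HS}\le3D/2$ for all $s$, which handles the remaining range.

\medskip
{\it (b) The Log-Hilbert-Schmidt distance.} From $l_\theta(t)=-2\int_0^1\frac{s^2\theta^2t}{1-s^2\theta^2t}\frac{ds}s$ we obtain
\[
\Psi(\ph)=\tr\big[\Lambda_\theta(\ph)(1+\ph)\Lambda_{\theta'}(\ph)(1+\ph)\big],\qquad
\Lambda_\theta(\ph)=-2\int_0^1\Pi\big[G_{s\theta Z_1}(\ph)-G_{s\theta Z_2}(\ph)\big]\Pi\,\frac{ds}s .
\]
Write $\Lambda$ for either $\Lambda_\theta(0)$ or $\Lambda_{\theta'}(0)$. By \eqref{eq:G}, $|\Lambda|_*\le c\sqrt\rho$ and $|\Lambda|_\infty\le c\rho$. In case (ii) we also have $\|\Lambda\|_{\HS}=D$.

The Taylor term of degree $k$ is a sum of at most $4(k+1)$ pieces. A piece takes degree $j$ from $\Lambda_\theta(\ph)$, degree $j'$ from $\Lambda_{\theta'}(\ph)$, and either $1$ or $\ph$ from each factor $1+\ph$. When $j\ge1$ we use \eqref{eq:neumann}, with integration variable $s$. When $j=0$ we keep $\Lambda$ as a single factor. We treat $j'$ in the same way, with variable $s'$. The products of the factors between consecutive occurrences of $\ph$ are then the edges of a cycle. There are three cases.

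If $j=j'=0$, then $k=2$ and the cycle is supported on $T^2$. By Lemma \ref{lem:cycle}(i), it contributes at most $c\|\Lambda\|_{\HS}\,\rho/m$ to $(V^0)^{1/2}$. This suffices for both (i) and (ii).

If $j,j'\ge1$, every edge is a product of at most two factors $G_W$, apart from projections. Put $\alpha=\min(s,s')$. If $j\ge1$ and $j'=0$, one edge contains $\Lambda$ and at most two factors $G_W$, and every other edge is a single $G_W$. Put $\alpha=s$, and argue symmetrically when $j=0$ and $j'\ge1$.

In these last two cases, divide each edge by a constant, and divide the edge containing $\Lambda$, if there is one, also by $1+\|\Lambda\|$. By \eqref{eq:product} and \eqref{eq:G}, the hypotheses of Lemma \ref{lem:cycle}(ii) then hold, and $|E|_\infty\le\rho$ for every edge $E$. Both $\int_0^1s^{1/2}\frac{ds}s$ and $\int_0^1\!\int_0^1\min(s,s')^{1/2}\frac{ds}s\frac{ds'}{s'}$ are finite. So each such piece satisfies
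\[
V^1\le c^k(1+\|\Lambda\|)^2v_k(\rho),\qquad V^0\le c^k(1+\|\Lambda\|)^2\rho\,(k\rho/m)^k .
\]
This proves (i) and the bound on $V^1$ in (ii).

It remains to bound $V^0$ in (ii). On $T^k$ we may replace each $G_{\ii sZ_i}$ by its compression $-Q_{i,s}$, where $Q_{i,s}=s^2C_i(I+s^2C_i)^{-1}$. The function $u\mapsto s^2(e^u-1)/(1+s^2(e^u-1))$ is $1$-Lipschitz on $[0,\infty)$. Applying \eqref{eq:lip} to $\ell(C_1)$ and $\ell(C_2)$ gives
\[
\|Q_{1,s}-Q_{2,s}\|_{\HS}\le D .
\]
If $j\ge1$ and $j'=0$, let $E_l$ be the edge containing $\Lambda$, and let $E_{l'}$ be any other edge. If $j,j'\ge1$, suppose by symmetry that $s\le s'$, and telescope
\[
Q_{1,s'}(\ph Q_{1,s'})^{j'}-Q_{2,s'}(\ph Q_{2,s'})^{j'}.
\]
In each resulting cycle, let $E_l$ be the edge containing $Q_{1,s'}-Q_{2,s'}$. This edge has at most two factors, and the cycle has at least two factors $Q_{i,s}$. So one of the latter lies in another edge $E_{l'}$. In both cases $\|E_l\|_{\HS}\le D$ and $|E_{l'}|_\infty\le c\alpha r$, and all remaining edges satisfy $|E|_*\le c\sqrt r$. Lemma \ref{lem:cycle}(i) and integration give $V^0(\partial^kF)\le c^kD^2(kr/m)^k$.
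\end{proof}

\begin{lemma}[\textbf{First derivatives and bias}]\label{lem:first}
With norms in $L^2(M)$,
\[
\|\partial^1F\|_2\le cD\sqrt r,\qquad |F-F_p|+\|\partial^1(F-F_p)\|_2\le cr^2e^{-p}.
\]
\end{lemma}
\begin{proof}
Let $\Pi_i$ be the projection onto $\G_i$. The derivative of $\tilde C_i(t\ph)$ at $t=0$ is
\[
\dot C_i=X_iB_i^*+B_iX_i^*,\qquad X_i=\tfrac12(\ph B_i+B_i\Pi_i\ph\Pi_i).
\]
We have $\|\ph B_i\|_{\HS}^2=\int_T\ph(x)^2K^i(x,x)\,d\nu(x)\le r\|\ph\|_2^2$. The Gaussian fourth moment gives $\|\Pi_i\ph\Pi_i\|\le\sqrt3\|\ph\|_2$. Thus $\|X_i\|_{\HS}\le2\sqrt r\|\ph\|_2$. Since $\|(I+C_i)^{-1/2}B_i\|\le1$, Lemma \ref{lem:speed} gives
\[
d(\tilde C_i(t\ph),C_i)\le4|t|\sqrt r\,\|\ph\|_2+o(t).
\]
By the triangle inequality, the derivative of $F(t\ph)$ at $0$ is at most $16D\sqrt r\|\ph\|_2$ in modulus. This is the first claim.

For the second, let $f=\ell-\ell_p$. We show that $F-F_p$ is $cre^{-p}$-Lipschitz in the Hilbert-Schmidt norm on pairs of positive operators of trace at most $4r$. For $d_{\log}$ we have $F-F_p=F^{\log}_{f,2\ell-f}$, and this follows from \eqref{eq:lip} and Lemma \ref{lem:entire}(ii). For $d_{\ai}$ we have $F-F_p=F^{\ai}_f$, whose gradient in $C_1$ is
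\[
2\int_0^1\big(f'(C_{(s)})-f'(C_1)\big)\frac{ds}s .
\]
By \eqref{eq:lip}, its norm is at most $2\|f''\|_\infty\|C_1-C_2\|_{\HS}\le cre^{-p}$, and the same holds for $C_2$. The claim follows, since $F-F_p$ vanishes at the pair $(0,0)$ and $\|\dot C_i\|_{\HS}\le4r\|\ph\|_2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $\eta>0$ be a small absolute constant, chosen so that the geometric series below converge. If $c_1$ is large enough, the hypotheses and $p=\lceil4\log n\rceil$ imply
\[
rp/m\le\eta,\qquad r/n\le\eta,\qquad p^{171}/n\le\eta,\qquad e^{-p}\le n^{-4}.
\]
By Lemma \ref{lem:first},
\[
(F_p-F)^2+V(\partial^1F_p)\le c\Big(\frac{D^2r}n+\frac{r^2}{n^2}\Big).
\]

{\it The terms $2\le k\le p$.} The functional $F^{\ai}_f$ is linear in $f$, and $F^{\log}_{f,\tilde f}$ is bilinear. With $f=\ell-\ell_p$, the function $2\ell-f$ is represented by a measure of total variation at most $c$. Lemma \ref{lem:entire}(ii) and Proposition \ref{prop:higher}(i), with $\rho=\beta r$, therefore give
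\[
V(\partial^k(F-F_p))\le c^kr^4e^{-2p}v_k(r)\le c^kv_k(r).
\]
Use the first entry in the definition of $v_k$ for two of its $k$ factors, and the second entry for the others. This gives $v_k(r)\le(kr/n)^2(4\eta)^{k-2}$. Also $(kr/m)^k\le(kr/m)^2\eta^{k-2}$. By Proposition \ref{prop:higher}(ii),
\[
\sum_{k=2}^pV(\partial^kF_p)\le c(1+D)^2\frac{r^2}{n^2}+cD^2\log(2r)\frac{r^2}{m^2}\le c\Big(\frac{D^2r}n+\frac{r^2}{n^2}\Big).
\]

{\it The terms $k>p$.} Let $\rho_k=r(p/k)^{3/2}$. Lemma \ref{lem:entire}(iii) and Proposition \ref{prop:higher}(i) give $V(\partial^kF_p)\le c^kr^6v_k(\rho_k)$. If $k\le p^3$, then
\[
(\rho_k+k^{56})\Big(\frac km+\frac1N\Big)\le\frac{rp}m+\frac rN+\frac{2p^{171}}n\le4\eta .
\]
If $k>p^3$, then $k\rho_k/n=(r/n)(p^3/k)^{1/2}\le\eta$. Thus $v_k(\rho_k)\le(4\eta)^k$ for all $k>p$. For small $\eta$, these terms sum to at most $r^6e^{-2p}\le r^2/n^2$.

Lemma \ref{lem:variance} now gives
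\[
\E(\hat F-D^2)^2\le c\Big(\frac{D^2r}n+\frac{r^2}{n^2}\Big).
\]
For real $t$,
\begin{equation}\label{eq:sqrt}
\big|\sqrt{\max(t,0)}-D\big|^2\le\min\big\{|t-D^2|,\ |t-D^2|^2/D^2\big\}.
\end{equation}
Use the first entry when $D^2\le r/n$ and the second otherwise. In both cases the mean square error is at most $cr/n$. Finally, some Poisson count exceeds the available sample size with probability at most $3e^{-n/6}$. On that event the squared error is $D^2\le4r$, which adds at most $cr/n$.
\end{proof}

\subsection{Proofs for the plug-in estimators}

We now prove Theorem \ref{thm:plugin}. Following \cite{Minh}, we represent the covariance operators and the covariance matrices on one space. Let $\Phi(x)=(\xi^1(\cdot,x),\xi^2(\cdot,x))\in\G_1\oplus\G_2$, so that $\|\Phi(x)\|^2\le2r$. Put
\[
L_0=\int\Phi\otimes\Phi\,d\nu,\qquad L_1=\frac1m\sum_{j=1}^m\Phi(x_j)\otimes\Phi(x_j).
\]
For a positive trace class operator $L$ on $\G_1\oplus\G_2$, choose any factorization $L=B^*B$ with $B=(B_1,B_2)$, and set $\mathcal F(L)=d(B_1B_1^*,B_2B_2^*)^2$. This does not depend on the factorization. We have $\mathcal F(L_0)=D^2$ and $\mathcal F(L_1)=D_{\Xb}^2$.

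\begin{lemma}\label{lem:second}
The derivatives of $\mathcal F$ at $L$ in a self-adjoint trace class direction $\Delta$ satisfy
\[
|\mathcal F'|\le c\big(1+\sqrt{\mathcal F(L)}\big)\|\Delta\|_{\tr},\qquad
|\mathcal F''|\le c\big(1+\sqrt{\mathcal F(L)}\big)\|\Delta\|_{\HS}^2 .
\]
\end{lemma}
\begin{proof}
For $d_{\log}$ we use the representation from \cite{Minh}. Let $L_{11},L_{22}$ be the diagonal blocks of $L$, and put $H=H_1\oplus(-H_2)$ with $H_i=\int_0^1(I+sL_{ii})^{-1}ds$. Then $BHB^*=\ell(B_1B_1^*)-\ell(B_2B_2^*)$, so $\mathcal F=\tr(HLHL)$ and $\|BHB^*\|\le\sqrt{\mathcal F}$. Differentiation gives
\begin{align*}
\mathcal F'&=2\tr(HLH\Delta)+2\tr(H'LHL),\\
\mathcal F''&=2\tr(H\Delta H\Delta)+8\tr(H'LH\Delta)+2\tr(H'LH'L)+2\tr(H''LHL).
\end{align*}
Differentiate the resolvents in $H$ and use $\|B_i(I+sL_{ii})^{-1}\|\le s^{-1/2}$. This yields
\begin{gather*}
\|H\|+\|BH\|\le c,\qquad \|BH'\|_{\HS}+\|BH'B^*\|_{\HS}\le c\|\Delta\|_{\HS},\\
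\|BH'B^*\|_{\tr}\le c\|\Delta\|_{\tr},\qquad \|BH''B^*\|_{\tr}\le c\|\Delta\|_{\HS}^2 .
\end{gather*}
Substituting $L=B^*B$ in each trace proves both bounds.

For $d_{\ai}$, define $C_{(s)},R_s,Y$ from the pair $B_1B_1^*,B_2B_2^*$, and let $\Sigma_s=(1-s)I\oplus sI$. Then $\tr\ell(C_{(s)})=\log\det(I+\Sigma_sL)$. Its first two derivatives are $\tr(\Gamma_s\Delta)$ and $-\tr(\Gamma_s\Delta\Gamma_s\Delta)$, where
\[
\Gamma_s=\Sigma_s-\Sigma_sB^*R_sB\Sigma_s,\qquad 0\le\Gamma_s\le\Sigma_s .
\]
By Lemma \ref{lem:rep} and symmetry, it suffices to prove $\int_0^{1/2}\|\Gamma_s-\Gamma_0\|\,ds/s\le c(1+\sqrt{\mathcal F})$. Since $0\le\Gamma_s\le\Sigma_s$, every block of $\Gamma_s-\Gamma_0$ except the upper left one has norm at most $\sqrt s$. The upper left block is
\[
-sI+(2s-s^2)B_1^*R_sB_1+B_1^*(R_0-R_s)B_1 .
\]
For $s\le1/2$ we have $\|B_1^*R_sB_1\|\le2$. By \eqref{eq:tau} and \eqref{eq:tau2}, the last term has norm at most $\|\tau_s(Y)\|\le2\min(1,se^{\sqrt{\mathcal F}})$. Integration against $ds/s$ completes the proof.
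\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:plugin}}]
We use Bernstein's inequality in a separable Hilbert space \cite{PS}. If $\E\|X\|^q\le q!\,\sigma^2b^{q-2}$ for all $q\ge2$, then the mean of $k$ independent copies of $X$ lies within $c(\sigma\sqrt{\lambda/k}+b\lambda/k)$ of $\E X$ with probability at least $1-\delta/4$. We apply it four times.

(i) Let $\ep=r\sqrt{\lambda/m}\le1$ and $\Delta=L_1-L_0$, and put $\chi(t)=\mathcal F(L_0+t\Delta)$ for $0\le t\le1$. Bernstein's inequality gives $\|\Delta\|_{\HS}\le c\ep$.

Let $\psi(x)$ be the derivative of $\mathcal F$ at $L_0$ in the direction $\Phi(x)\otimes\Phi(x)$. By Lemma \ref{lem:second}, $|\psi|\le cr(1+D)$. For $\ph$ supported on $T$ we have $F(\ph)=\mathcal F(L_0+\int\ph\,\Phi\otimes\Phi\,d\nu)$. Hence $\psi=\partial^1F$ almost everywhere on $T$, and Lemma \ref{lem:first} gives $\|\psi\|_{L^2(\nu)}\le cD\sqrt r$. A second application of Bernstein's inequality gives
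\[
|\chi'(0)|=\Big|\frac1m\sum_j\psi(x_j)-\int\psi\,d\nu\Big|\le c(D\ep+\ep^2).
\]
Let $\chi^*=\max_{[0,1]}\chi$. By Taylor's formula and Lemma \ref{lem:second},
\[
|\chi(t)-D^2|\le c(D\ep+\ep^2)+c(1+\sqrt{\chi^*})\ep^2\qquad(0\le t\le1).
\]
Since $\ep\le1$, maximizing over $t$ shows that $\sqrt{\chi^*}\le c(1+D)$. Thus $|D_{\Xb}^2-D^2|\le c(D\ep+\ep^2)$, and \eqref{eq:sqrt} gives $|D_{\Xb}-D|\le c\ep$.

Given $\Xb$, the matrix $\frac1m\hat K^i[\Xb]$ is the mean of $N$ independent matrices $zz^T$, where $z$ is Gaussian and $\E\|z\|^2\le r$. Hence $\E\|zz^T\|_{\HS}^q\le q!(2r)^q$. Bernstein's inequality for $i=1,2$ and Lemma \ref{lem:speed} give
\[
|\tilde D-D_{\Xb}|\le\sum_{i=1}^2\tfrac1m\|\hat K^i[\Xb]-K^i[\Xb]\|_{\HS}\le cr\big(\sqrt{\lambda/N}+\lambda/N\big).
\]

(ii) Take $K^1(x,y)=re^{-a|x-y|}$ and $K^2=0$, and let $a\to\infty$. Then $D\le\|C_1\|_{\HS}\to0$. The matrix $\frac1m\hat K^1[\Xb]$ converges in law to $\frac r{mN}\Xi\Xi^T$, where $\Xi$ is an $m\times N$ standard Gaussian matrix. With probability at least $3/4$ we have $\|\Xi\|_{\HS}^2\ge mN/c$ and $\|\Xi\|^2\le c\max(m,N)$. On this event the limit matrix has at most $n$ nonzero eigenvalues, each at most $cr/n\le c$, with sum at least $r/c$. Its squared distance from $0$ is therefore at least $r^2/(cn)$. The claim follows for large $a$.
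\end{proof}

\subsection{Proofs for the lower bounds}

We use the standard reduction to testing. Suppose that two priors on the kernels give laws of the data at total variation distance at most $1/2$. Suppose also that $D\le t$ under one prior and $D\ge t+2\Delta$ under the other, each with probability at least $7/8$. Thresholding an estimator at $t+\Delta$ gives a test whose error probabilities sum to at least $1/2$. Hence $\mathcal R\ge\Delta^2/8$.

Let $J=\lfloor r\rfloor$ and cut $[0,1]$ into $J$ equal blocks. In all constructions below $C_1$ and $C_2$ commute, so the two distances coincide.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
{\it The bound in $N$.} We use a spiked covariance, with a second moment computation as in \cite{BR}. Let $f_j(x)=\sqrt{2J}\sin(\pi Jx)$ on block $j$, and $f_j=0$ elsewhere. These functions are continuous and orthonormal. Let $K^2=\frac14\sum_jf_j\otimes f_j$. Under the first prior, $K^1=K^2$ and $D=0$. Under the second,
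\[
K^1=K^2+\tfrac\vartheta4f_v\otimes f_v,\qquad f_v=\sum_jv_jf_j,\qquad \vartheta=\tfrac14\min\big(1,\sqrt{J/N}\big),
\]
where $v$ is uniform on $\{\pm J^{-1/2}\}^J$. Then $K^1(x,x)\le r$ and $D=\log(1+\vartheta/5)$.

Even complete paths of the first process reveal only $N$ Gaussian vectors with covariance $I$ or $I+\vartheta vv^T$. Let $v'$ be an independent copy of $v$. The $\chi^2$-divergence between the two laws satisfies
\[
1+\chi^2=\E\big(1-\vartheta^2\langle v,v'\rangle^2\big)^{-N/2}\le\E e^{N\vartheta^2\langle v,v'\rangle^2}\le(1-2N\vartheta^2/J)^{-1/2}\le(8/7)^{1/2},
\]
because $\langle v,v'\rangle$ is sub-Gaussian with variance proxy $1/J$. The total variation distance is below $1/2$, so $\mathcal R\ge c^{-1}\min(1,r/N)$.

\medskip
{\it A discrete model for the sample points.} Let $a\in[0,1]^J$ and let $Q$ be a large integer. Cut each block into $Q$ equal cells. To each cell attach a continuous function with values in $[0,1]$ that vanishes outside the cell and equals $1$ on all but a fraction $1/Q$ of it. Declare each cell of block $j$ active with probability $a_j$, independently. Let $f_j$ now be the sum of the functions of the active cells in block $j$, and put
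\[
K^1=J\sum_jf_j\otimes f_j,\qquad K^2=0 .
\]
Then $K^1(x,x)\le r$. The eigenvalues $J\|f_j\|_2^2$ of $C_1$ tend to $a_j$ in probability as $Q\to\infty$. Hence $D^2$ tends to $D(a)^2:=\sum_j\ell(a_j)^2$.

Given the sample points and the activity labels of their cells, the law of the observations is determined. With probability tending to one, the points lie in distinct cells, and their labels are then independent. It therefore suffices to check the testing conditions, with strict inequalities, in the following limit model. One observes $m$ independent pairs, each consisting of a uniform block index $j$ and a Bernoulli$(a_j)$ label, and the target is $D(a)$.

\medskip
{\it The bound in $m$.} Compare $a=(\frac12,0,\dots,0)$ with $a=(\frac12+\vartheta,0,\dots,0)$, where $\vartheta=\frac14\min(1,\sqrt{J/m})$. The Kullback-Leibler divergence is at most $4m\vartheta^2/J\le1/4$, so the total variation distance is below $1/2$. The two values of $D(a)$ differ by at least $\vartheta/2$. Hence $\mathcal R\ge c^{-1}\min(1,r/m)$, which completes the proof of (i).

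\medskip
{\it The logarithmic threshold.} Let $k=\lfloor\eta\log J/13\rfloor$, with $r$ so large that $k\ge2$. Let $X$ be binomial with parameters $k$ and $1/2$. Let $\pi_0$ and $\pi_1$ be the laws of $X/k$ given that $X$ is even and odd, respectively. Under the two priors, the $a_j$ are independent with law $\pi_0$ or $\pi_1$.

Up to sign, integration against $\pi_0-\pi_1$ is $2^{1-k}$ times the $k$th finite difference with step $1/k$. Thus $\pi_0$ and $\pi_1$ have the same moments of order less than $k$. If every block contains fewer than $k$ sample points, the labels therefore have the same conditional law under both priors. The total variation distance is at most
\[
J\binom mkJ^{-k}\le J\Big(\frac{em}{Jk}\Big)^k .
\]
If $m\le c_\eta r\log r$ and $c_\eta$ is small enough, then $em/(Jk)\le e^{-26/\eta}$. The last expression then tends to $0$ as $r\to\infty$.

On the other hand, for $0\le t\le1$,
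\[
\Big|\frac{d^k}{dt^k}\ell(t)^2\Big|=\frac{2(k-1)!}{(1+t)^k}\Big(\sum_{j=1}^{k-1}\frac1j-\log(1+t)\Big)\ge\frac{(k-1)!}{2^{k+1}} .
\]
The mean value theorem for finite differences gives
\[
\Big|\int\ell^2\,d(\pi_0-\pi_1)\Big|\ge\frac{(k-1)!}{4^kk^k}\ge22^{-k}\ge J^{-\eta/4}.
\]
So the means of $D(a)^2$ under the two priors differ by at least $J^{1-\eta/4}$, while its standard deviations are at most $\sqrt J$. Also $D(a)\le\sqrt J$. By Chebyshev's inequality, with probability tending to one under each prior, $D(a)$ lies on the corresponding side of a fixed interval of length $\frac14J^{1/2-\eta/4}$. Therefore $\mathcal R\ge c^{-1}J^{1-\eta/2}\ge r^{1-\eta}$ for large $r$, which proves (ii).
\end{proof}

\end{document}
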